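# Optimal Estimation of Large Functional and Longitudinal Data beyond Additive Errors: Minimax Rates and a Tail Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** When $N$ random curves of Sobolev smoothness $s$ are observed with additive errors at $T$ common quasi-uniform locations, their mean can be estimated with squared error of order $N^{-1}+T^{-2s}$. Ran and Yang conjectured that this rate survives when the curves are latent and the responses follow a generalized linear model. We extend their theorem to a family of models that includes the identity, log, logit and probit links, with conditionally independent responses and no parametric law for the curves. Under mild moment conditions, the answer depends on a tail index $a$, which measures how rarely the conditional mean approaches the boundary of its range. If $a>2s$, the minimax rate is $N^{-1}+T^{-2s}$ for both the mean and the covariance function, with no logarithmic loss. If $a<2s$, this rate is unattainable for Poisson log-linear, logistic and probit responses. For $N$ at most polynomial in $T$, their minimax rate is $N^{-1}+T^{-4sa/(2s+a)+o(1)}$. Consequently, for sub-Gaussian curves without covariates, the conjectured rate for the mean holds under the log and logit links but can fail under the probit link.

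**Keywords:** functional data analysis; generalized functional mixed model; longitudinal data analysis; minimax rate; bias correction

**MSC:** 62G20; 62J12; 62R10

## 1. Introduction

Functional data analysis treats the record of each individual as a noisy sample from a random curve. Under the common design, also called the balanced design, all $N$ individuals are measured at the same $T$ locations. Many such records are discrete, such as daily case counts or minute-by-minute indicators of physical activity. The random curve is then a latent log-intensity or log-odds, and an individual whose record is almost entirely zero reveals little about it.

For additive errors the theory is well developed. Cai and Yuan [1] proved that the minimax rate for the mean function is $N^{-1}+T^{-2s}$. The main results of Ran and Yang [2] give this rate, and the rate $T^{-2s/(2s+1)}$ for individual trajectories, within a functional linear mixed model. Later work treats the covariance kernel in the supremum norm [3], spectral regularization [4], principal components [5] and manifold-valued curves [6]. These results concern continuous responses.

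Less is known for discrete responses. Hall et al. [7] assume a latent Gaussian process and use an expansion for small latent variation. Gertheiss et al. [8] point out that this marginal approach is biased for the latent mean. Leroux et al. [9] fit local mixed models. Higher-order bias corrections are available for nonlinear panel models with finite-dimensional individual effects [10,11]. We know of no minimax theory for the mean of a latent curve whose law is unspecified. Ran and Yang [2] (Section 6) conjectured that their rates remain valid for exponential-family responses under a balanced design.

In this paper, we remove the additive-error assumption and identify the tail behavior needed to do so. Let $a$ be the tail index of Assumption 4. Under the logit link, for example, that assumption bounds $\mathrm E e^{a|X(t)|}$. Under the conditions of Section 3.2, we prove the following.

- If $a>2s$, the mean and covariance functions have minimax rate $N^{-1}+T^{-2s}$. If also $N=o(T^{2s})$, a suitably tuned mean estimator is asymptotically equivalent to the average of the unobserved curves.
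- If $a\le 2s$, the rate $N^{-1}+T^{-4sa/(2s+a)+\eta}$ is attainable for every $\eta>0$. For Poisson log-linear, logistic and probit responses, with $N$ at most polynomial in $T$, the exponent $4sa/(2s+a)$ cannot be improved.
- For every $a>0$, the rates in probability of [2] for individual trajectories and for the dispersion parameter remain attainable.

Several ingredients are borrowed. Estimating Taylor terms by products of independent estimates is a known device for smooth functionals [12,13]. Our stopping rule is a form of inverse sampling [14]. Lemma A2 follows the idea of pointwise interpolation inequalities [15], and the lower bound uses moment matching [16,17]. Our contribution is to combine a wide pilot window with narrow correction windows, both adapted to the individual curve, and to show that the resulting threshold $a=2s$ belongs to the problem itself.

Section 2 introduces the model. Section 3 gives the estimator, the assumptions and the theorems. Section 4 discusses the limitations, and Appendix A contains the proofs.

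## 2. Preliminary

### 2.1. Settings

Throughout, $s\ge1$ is an integer and $H^s$ is the Sobolev space of order $s$ on $[0,1]$. We write $\|\cdot\|$ for the $L^2$ norm on $[0,1]$ or $[0,1]^2$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the link, the constants in the assumptions and fixed exponents. They do not depend on $N$, $T$, the location $t$, the tuning parameter $\lambda$ or the particular law of the curves. All statements hold for every $N\ge1$ and all sufficiently large $T$.

### 2.2. Generalized Functional Data Model

Let $X$ be a random function with mean $\mu(t)$ and covariance $C(t,u)$. The pairs $(X_i,(Y_{ij})_{j\le T})$, $i\le N$, are independent and identically distributed, and each $X_i$ has the law of $X$. We observe only the responses, which satisfy

$$
\mathrm E(Y_{ij}\mid X_i)=p_{ij}=m(X_i(t_j)),\qquad m=g^{-1}. \tag{1}
$$

The link $g$ maps an open interval $I$ onto $\mathbb R$. The additive model of [2] is the case $g(p)=p$.

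We allow three ranges $I$, each with a scale function $d$, and put $\kappa(p)=1+1/d(p)$.

| Responses | Link | $I$ | $d(p)$ | Order of $\kappa(m(x))$ |
|---|---|---|---|---|
| Additive errors | identity | $\mathbb R$ | $1$ | $1$ |
| Poisson, negative binomial, gamma | log | $(0,\infty)$ | $p$ | $1+e^{-x}$ |
| Bernoulli | logit | $(0,1)$ | $p(1-p)$ | $e^{\lvert x\rvert}$ |
| Bernoulli | probit | $(0,1)$ | $p(1-p)$ | $(1+\lvert x\rvert)e^{x^2/2}$ |

Extended by zero outside $I$, the function $d$ is 1-Lipschitz on $\mathbb R$. For counts and binary responses, about $\kappa(p)$ observations are needed to estimate $p$ to within $d(p)$.

### 2.3. Comparison with the Additive Model

Averaging the responses over individuals estimates $\mathrm E\,m(X(t))$, which does not determine $\mu(t)$ when $m$ is nonlinear. Smoothing each record and then applying $g$ creates a bias that does not average out over individuals. We therefore construct, for each individual, a surrogate curve that may be noisy but has very small conditional bias.

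## 3. Optimal Estimation for Generalized Balanced Longitudinal Data

### 3.1. Estimating Procedure

Fix $\epsilon\in(0,1)$ and let

$$
B=T^{\epsilon},\qquad L=\lceil 4s/\epsilon\rceil,\qquad 1\le\lambda\le B^{1/2}.
$$

Partition $\{1,\dots,T\}$ into its residue classes modulo $2L+2$, labelled $G_{r,l}$ with $r\in\{1,2\}$ and $0\le l\le L$. Fix an individual $i$, a label $r$ and a point $t\in[0,1]$. Ties in distance are broken to the left.

The first step computes a pilot. Let $\bar Y_n$ be the average response of individual $i$ at the $n$ locations of $G_{r,0}$ nearest to $t$. Set

$$
\hat n=\min\Big\{n\le \frac{T}{2L+2}:\ (n-B)\,d(\bar Y_n)\ge B\Big\},\qquad \tilde p=\bar Y_{\hat n}. \tag{2}
$$

The stopping condition says that $\bar Y_n\in I$ and $n\ge B\kappa(\bar Y_n)$. If it is never met, put $X^*_{ir}(t)=0$.

The second step uses narrower windows. Let $\hat k=\max\{s,\lceil\lambda\hat n/B\rceil\}$. For $1\le l\le L$, fit a polynomial of degree $s-1$ by least squares to the responses of individual $i$ at the $\hat k$ locations of $G_{r,l}$ nearest to $t$. Let $U_l$ be its value at $t$.

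The third step forms the surrogate:

$$
S=g(\tilde p)+\sum_{k=1}^{L}\frac{g^{(k)}(\tilde p)}{k!}\prod_{l=1}^{k}(U_l-\tilde p),\qquad X^*_{ir}(t)=S\,\mathbf 1\{|S|\le B\}. \tag{3}
$$

Finally, with $\hat\mu_r=N^{-1}\sum_i X^*_{ir}$, define

$$
\hat\mu=\hat\mu_1,\qquad \hat C(t,u)=\frac1N\sum_{i=1}^N X^*_{i1}(t)X^*_{i2}(u)-\hat\mu_1(t)\hat\mu_2(u). \tag{4}
$$

Individual trajectories need no bias correction. Let $\hat p_i(t)$ be the local polynomial fit of degree $s-1$ based on the $\lceil T^{2s/(2s+1)}\rceil$ nearest locations of the whole design. Put $\hat X_i=g(\hat p_i)$. If $\operatorname{var}(Y_{ij}\mid X_i)=\sigma^2v(p_{ij})$ with known $v$, put

$$
\hat\sigma^2=\frac{\sum_j\{Y_{1j}-\hat p_1(t_j)\}^2}{\sum_j v(\hat p_1(t_j))}.
$$

These two estimates are set to zero whenever an argument falls outside $I$.

### 3.2. Regularity Assumptions

Let $c_0,c_1,\dots$ be fixed positive constants.

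**Assumption 1** (Quasi-uniform locations). *With $t_0=0$ and $t_{T+1}=1$, we have $0\le t_{j+1}-t_j\le c_0/T$ for $0\le j\le T$, and $t_{j+1}-t_j\ge 1/(c_0T)$ for $1\le j<T$.*

**Assumption 2** (Link). *The link $g:I\to\mathbb R$ is a $C^\infty$ diffeomorphism, and for every $k\ge1$,*

$$
|g^{(k)}(p)|\le c_k\,d(p)^{-k},\qquad |m^{(k)}(x)|\le c_k(1+|x|)^k\,d(m(x)).
$$

**Assumption 3** (Responses). *Given $X_i$, the variables $Y_{i1},\dots,Y_{iT}$ are independent and satisfy (1). For every integer $k\ge2$,*

$$
\mathrm E\big(|Y_{ij}-p_{ij}|^k\mid X_i\big)\le c_k\{d(p_{ij})+d(p_{ij})^k\}.
$$

**Assumption 4** (Latent curves). *For some $a>0$ and $A<\infty$, the law of $X$ belongs to the class $\mathcal P(s,a,A)$ of laws on $H^s$ satisfying*

$$
\mathrm E\|X^{(s)}\|^2\le A,\qquad \sup_t\mathrm E\exp(|X(t)|^{1/2})\le A,\qquad \sup_t \mathrm E\,\kappa(m(X(t)))^a\le A .
$$

Assumption 2 follows by differentiation for the identity, log and logit links. For the probit link, let $\phi$ and $\Phi$ be the standard normal density and distribution function. It then follows from Mills' ratio, $\phi(x)\asymp(1+|x|)\,d(\Phi(x))$, and the formula

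$$
g^{(k)}(\Phi(x))=P_k(x)/\phi(x)^k,\qquad P_1=1,\quad P_{k+1}=P_k'+kxP_k. \tag{5}
$$

Here $P_k$ has leading term $(k-1)!\,x^{k-1}$.

Assumption 3 covers sub-Gaussian additive errors, Bernoulli and Poisson responses, and negative binomial and gamma responses with fixed shape. The likelihood need not be known.

The first condition of Assumption 4 is the smoothness condition of [1,2]. The second is much weaker than sub-Gaussianity and serves only to bound polynomial moments. The third holds for every $a$ under the identity link, after enlarging $A$.

### 3.3. Large Sample Property

Write $\bar X=N^{-1}\sum_iX_i$ for the average of the latent curves.

**Theorem 1.** *Suppose Assumptions 1–4 hold with $a>2s$, and let*

$$
0<\epsilon<\frac{a-2s}{(8s+10)(a+2s)}.
$$

*If $\lambda=1$, then*

$$
\mathrm E\|\hat\mu-\mu\|^2+\mathrm E\|\hat C-C\|^2\lesssim \frac1N+\frac1{T^{2s}}. \tag{6}
$$

*For every $\lambda\in[1,T^{\epsilon/2}]$,*

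$$
\mathrm E\|\hat\mu-\bar X\|^2\lesssim \frac1{N\lambda}+\Big(\frac\lambda T\Big)^{2s}. \tag{7}
$$

Under the identity link, the bound for $\hat\mu$ in (6) is the known rate of [1,2]. Theorem 1 shows that a nonlinear link and discrete responses leave this rate unchanged. The covariance rate is faster than the rate $N^{-1}T^{1/(2s+1)}+T^{-2s/(2s+1)}$ in Theorem 4 of [2], although that theorem uses a relative matrix loss.

**Theorem 2.** *Suppose Assumptions 1–4 hold with $0<a\le2s$. For every $\eta>0$ there is an $\epsilon>0$ such that, with $\lambda=1$,*

$$
\mathrm E\|\hat\mu-\mu\|^2+\mathrm E\|\hat C-C\|^2\lesssim N^{-1}+T^{-\frac{4sa}{2s+a}+\eta}.
$$

For the lower bounds, fix a family of conditional response distributions indexed by their mean. Let

$$
R_\mu=\inf_{\tilde\mu}\sup_{\mathcal P(s,a,A)}\mathrm E\|\tilde\mu-\mu\|^2,\qquad R_C=\inf_{\tilde C}\sup_{\mathcal P(s,a,A)}\mathrm E\|\tilde C-C\|^2,
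$$

where the infima run over all estimators.

**Theorem 3.** *Suppose Assumptions 1–3 hold, $a>0$ and $A>\kappa(m(0))^a$.*

*(i) We have $\min(R_\mu,R_C)\gtrsim N^{-1}+T^{-2s}$.*

*(ii) Let the responses be Poisson with the log link, or Bernoulli with the logit or probit link. For all fixed $b,\eta>0$ and all $N\le T^b$,*

$$
\min(R_\mu,R_C)\gtrsim T^{-\frac{4sa}{2s+a}-\eta}.
$$

Since $4sa/(2s+a)<2s$ exactly when $a<2s$, the threshold in Theorem 1 cannot be lowered.

The threshold has an informal explanation. A fraction $K^{-a}$ of the individuals may have event rate $1/K$, and their curves can be resolved only at scale $K/T$. Because they are rare, their $s$th derivatives may be as large as $K^{a/2}$. They can therefore contribute a bias of order $K^{s-a/2}T^{-s}$, which grows with $K$ when $a<2s$.

**Theorem 4.** *Suppose Assumptions 1–4 hold with any $a>0$. For each $i$, uniformly over $\mathcal P(s,a,A)$,*

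$$
\|\hat X_i-X_i\|^2=O_P\big(T^{-\frac{2s}{2s+1}}\big).
$$

*If $\operatorname{var}(Y_{ij}\mid X_i)=\sigma^2v(p_{ij})$ with $v$ known, positive and locally Lipschitz, then $(\hat\sigma^2-\sigma^2)^2$ satisfies the same bound.*

Theorem 4 is a single-curve result of a classical kind; compare [18]. We include it because it covers the other two quantities in the conjecture of [2].

For sub-Gaussian curves, the theorems give the following answer to that conjecture.

**Corollary 1.** *Suppose Assumptions 1–3 hold. For $\tau>0$ and $A>1$, consider all laws with*

$$
\mathrm E\|X^{(s)}\|^2\le A,\qquad \sup_t\mathrm E\exp\{X(t)^2/(2\tau^2)\}\le A.
$$

*Under the identity, log and logit links, the minimax rates for $\mu$ and $C$ are $N^{-1}+T^{-2s}$ for every $\tau$. For Bernoulli responses with the probit link, the same is true if $\tau^2<1/(2s)$. If $\tau^2>1/(2s)$, both probit minimax risks exceed this rate by a power of $T$ along $N=T^{2s}$.*

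The model proposed in [2] also contains covariates. Baseline covariates and observed smooth covariate curves can be accommodated.

**Corollary 2.** *Replace $X_i$ in (1) by $X_i^W=X_i+W_i^\top\gamma$. Suppose the vector-valued curves $W_i$ are fully observed, uniformly bounded, independent and identically distributed, and independent of the $X_i$. Suppose also that $\int\operatorname{cov}\{W(t)\}\,dt$ is nonsingular. Let Assumptions 1–4 hold for $X^W$ with $a>2s$, where the conditioning is on $(X_i,W_i)$. Then $\gamma$, $\mu$ and $C$ can be estimated with squared error $O_P(N^{-1}+T^{-2s})$.*

### 3.4. Tuning Parameter Selection

Rule (2) selects the window sizes from the data. For (6), one needs only $s$ and a lower bound on $a$ that exceeds $2s$.

If $a>2s$ and $N=o(T^{2s})$, take

$$
\lambda=\min\{T^{\epsilon/2},\,(T^{2s}/N)^{1/(2s+1)}\}.
$$

Then (7) gives $N\,\mathrm E\|\hat\mu-\bar X\|^2\lesssim1/\lambda\to0$. For a fixed law and $N\to\infty$, the Hilbert-space central limit theorem therefore shows that $\sqrt N(\hat\mu-\mu)$ converges in distribution in $L^2$ to a centered Gaussian process with covariance $C$. This is also the limit for the sample mean of fully observed latent curves.

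## 4. Discussion

The rate $N^{-1}+T^{-2s}$ requires neither additive errors nor a parametric law for the random effects. For counts and binary responses, the obstacle is the presence of individuals with extreme event rates, and it appears at the tail index $a=2s$.

Three questions remain open. For $a\le2s$, including the boundary case, our bounds agree only up to a factor $T^{o(1)}$. Theorem 3(ii) does not cover $N$ growing faster than every power of $T$. Corollary 2 does not cover covariates that vary roughly from one location to the next.

Our results concern attainable rates, and they do not analyze the marginal likelihood algorithm of [2]. The order $L$ required by the proof is large, and we make no claim about finite-sample performance.

## Appendix A. Proofs of Theorems

### Appendix A.1. Lemmas

We drop the indices $i$ and $r$ and write $p(u)=m(X(u))$. When $t$ is fixed, $p$, $d$ and $\kappa$ without arguments denote $p(t)$, $d(p(t))$ and $\kappa(p(t))$. Expectation given $X$ is written $\mathrm E_X$.

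**Lemma A1.** *Consider the $n$ locations nearest to $t$, either in one group or in the whole design.*

*(i) They lie within $O(n/T)$ of $t$. If $n\ge s$, each coefficient of the least-squares polynomial of degree $s-1$ in $z=T(u-t)/n$ is a weighted sum of the responses with weights $O(1/n)$.*

*(ii) Suppose $|w_j|\lesssim1/n$ and $d(p(t_j))\lesssim d$ at these locations. For every fixed integer $q\ge2$,*

$$
\Big(\mathrm E_X\Big|\sum_jw_j\{Y_j-p(t_j)\}\Big|^q\Big)^{1/q}\lesssim d\Big(\sqrt{\frac\kappa n}+\frac\kappa n\Big).
$$

**Proof of Lemma A1.** By Assumption 1, the rescaled locations $z_1<\dots<z_n$ are bounded and have gaps $\gtrsim1/n$. Put $k=\lfloor n/s\rfloor$. The $k$ sets $\{z_j,z_{j+k},\dots,z_{j+(s-1)k}\}$, $j\le k$, are disjoint, and the points of each have gaps $\gtrsim1$.

Lagrange interpolation on each set shows that $n^{-1}\sum_jQ(z_j)^2$ is at least a constant times the squared coefficient norm of $Q$, for every polynomial $Q$ of degree less than $s$. The normalized Gram matrix thus has a bounded inverse, which proves (i).

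For independent centered variables, Rosenthal's inequality [19] states that

$$
\mathrm E\Big|\sum_j\xi_j\Big|^q\lesssim\Big(\sum_j\mathrm E\xi_j^2\Big)^{q/2}+\sum_j\mathrm E|\xi_j|^q .
$$

The left side of (ii) is therefore at most a constant times $\sqrt{(d+d^2)/n}+n^{1/q-1}(d^{1/q}+d)$. To conclude, use $d+d^2=d^2\kappa$, $(nd)^{1/q}\le1+\sqrt{nd}$ and $1\le d\kappa$. □

Extend $X^{(s)}$ by zero outside $[0,1]$ and define

$$
M=1+\|X\|_\infty,\qquad D(t)=1+\sup_{h\ge1/T}\frac1h\int_{|u-t|\le h}|X^{(s)}(u)|\,du,\qquad \rho(t)=M^{-2}D(t)^{-1/s}.
$$

The length $\rho(t)\le1$ is a scale on which $p(\cdot)$ is smooth relative to $d$.

**Lemma A2.** *Let $1/T\le h\le\rho=\rho(t)$. There is a polynomial $Q$ of degree less than $s$, with $Q(t)=p$, such that for $u\in[0,1]$ with $|u-t|\le h$,*

$$
|p(u)-p|\lesssim d\,\frac h\rho,\qquad |p(u)-Q(u)|\lesssim d\Big(\frac h\rho\Big)^s .
$$

**Proof of Lemma A2.** Let $P$ be the Taylor polynomial of $X$ at $t$ of degree $s-1$. The integral form of the remainder gives

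$$
|X(u)-P(u)|\le \ell^sD(t)\qquad\text{for } |u-t|\le \ell,\ \ \ell\ge1/T. \tag{A1}
$$

Take $\ell=D(t)^{-1/s}=M^2\rho$, which lies in $[1/T,1]$. Then $|P|\le M$ on an interval of length at least $\ell$ containing $t$. Markov's inequality for polynomials yields $|X^{(k)}(t)|\lesssim M^{1-2k}\rho^{-k}$ for $1\le k<s$.

Now apply (A1) with $\ell=h$. For $|u-t|\le h$,

$$
M\{X(u)-X(t)\}=\tilde P\Big(\frac{u-t}\rho\Big)+O\big((h/\rho)^s\big),
$$

where the polynomial $\tilde P$ has bounded coefficients and $\tilde P(0)=0$.

Let $F(z)=m(X(t)+z/M)/d$, with $z$ in a fixed bounded interval. By Assumption 2 and the Lipschitz property of $d(\cdot)$, the function $z\mapsto\log d(m(X(t)+z/M))$ has a bounded derivative. Hence $d(m(X(t)+z/M))\asymp d$. Assumption 2 then gives $|F^{(k)}|\lesssim1$ for $1\le k\le s$. Consequently,

$$
\frac{p(u)}d=(F\circ\tilde P)\Big(\frac{u-t}\rho\Big)+O\big((h/\rho)^s\big).
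$$

Both claims follow by Taylor expansion of $F\circ\tilde P$ at zero. □

Put $Z(t)=\kappa(p(t))/\{T\rho(t)\}$. Let $\chi(t)$ be the indicator of the event $\{M>B/2\}\cup\{Z(t)>B^{-2}\}$, which depends only on $X$.

**Lemma A3.** *If $\chi(t)=0$, then*

$$
|\mathrm E_XX^*(t)-X(t)|\lesssim\{\lambda Z(t)\}^s+T^{-s},\qquad \mathrm E_X|X^*(t)-X(t)|^4\lesssim\lambda^{-2}.
$$

**Proof of Lemma A3.** *The pilot.* Let $n_+=\lceil2B\kappa\rceil$. Since $Z\le B^{-2}$, we have $n_+\le3T\rho/B\le T/(2L+2)$ for large $T$. By Lemmas A1(i) and A2, the $n_+$ nearest locations of every group satisfy $|p(t_j)-p|\lesssim d/B$. In particular, $d(p(t_j))\lesssim d$ at these locations.

Apply Lemma A1(ii) with a large $q$, then Markov's inequality and a union bound over $n$. Outside an event of conditional probability $O(T^{-s-4})$, determined by the pilot group,

$$
|\bar Y_n-p|\lesssim \frac dB+B^{1/8}d\Big(\sqrt{\frac\kappa n}+\frac\kappa n\Big)\qquad\text{for all }n\le n_+ . \tag{A2}
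$$

Suppose (A2) holds. Rule (2) cannot stop at $n\le B$. If $B<n\le B\kappa/2$, then for large $T$,

$$
\begin{aligned}
(n-B)\,d(\bar Y_n)&\le(n-B)d+n|\bar Y_n-p|\\
&\le\tfrac12Bd\kappa-Bd+O(B^{5/8}d\kappa)<Bd\kappa-Bd=B,
\end{aligned}
$$

so it does not stop there either.

For $B\kappa/2<n\le n_+$, (A2) gives $|\bar Y_n-p|\le dB^{-1/4}$. Thus $\bar Y_{n_+}\in I$ and $\kappa(\bar Y_{n_+})\le2\kappa$, and the rule stops no later than $n_+$. We conclude that

$$
\hat n\asymp B\kappa,\qquad \hat k\asymp\lambda\kappa,\qquad \hat k\le n_+,\qquad |\Delta|\le B^{-1/4},\quad\text{where }\Delta=\frac{p-\tilde p}d .
$$

*The correction.* Condition also on pilot responses satisfying (A2), and denote this expectation by $\mathrm E'$. The variables $V_l=(U_l-\tilde p)/d$, $1\le l\le L$, are now independent. The fits reproduce polynomials of degree less than $s$. Lemma A1, together with Lemma A2 at $h\asymp\lambda\kappa/T$, therefore gives

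$$
\mathrm E'V_l=\Delta+O\big((\lambda Z)^s\big),\qquad (\mathrm E'|V_l|^q)^{1/q}\lesssim\lambda^{-1/2}
$$

for each fixed $q$. For the second bound we used $B^{-1/4}\le\lambda^{-1/2}$ and $\lambda Z\le B^{-3/2}$.

Between $p$ and $\tilde p$, the scale function is at least $d/2$. By Assumption 2, the numbers $\alpha_k=g^{(k)}(\tilde p)d^k/k!$ are bounded, and

$$
S=g(\tilde p)+\sum_{k=1}^L\alpha_k\prod_{l\le k}V_l,\qquad X(t)=g(\tilde p)+\sum_{k=1}^L\alpha_k\Delta^k+O(|\Delta|^{L+1}).
$$

The choice of $L$ ensures that $|\Delta|^{L+1}\le T^{-s}$. Independence now yields

$$
|\mathrm E'S-X(t)|\lesssim(\lambda Z)^s+T^{-s},\qquad (\mathrm E'|S-X(t)|^q)^{1/q}\lesssim\lambda^{-1/2}.
$$

*The truncation.* Since $|X(t)|\le B/2$, the event $|S|>B$ implies $B<|S|\le2|S-X(t)|$. Taking $q$ large gives $\mathrm E'|S|^k\mathbf 1\{|S|>B\}\lesssim T^{-s}$ for $k=1,4$.

Finally, $|X^*(t)-X(t)|\le2B$, so the failure of (A2) contributes $O(B^4T^{-s-4})=O(T^{-s})$ to either bound. Since $T^{-s}\le\lambda^{-2}$, the lemma follows. □

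Define

$$
\omega(t)=\min\{1,\lambda Z(t)\}^s+T^{-s},\qquad e(t)=\mathrm E\{M\omega(t)+B^4M^4\chi(t)\}.
$$

We always have $|X^*(t)-X(t)|\le 2BM$. Hence Lemma A3 gives, for every $X$,

$$
|\mathrm E_XX^*(t)-X(t)|\lesssim\omega(t)+BM\chi(t). \tag{A3}
$$

**Lemma A4.** *Under the conditions of Theorem 1, $\|e\|\lesssim(\lambda/T)^s$. Under those of Theorem 2, with $\lambda=1$ and $\epsilon$ small enough, $\|e\|^2\lesssim T^{-4sa/(2s+a)+\eta}$. In both cases,*

$$
\sup_t\mathrm E|X^*(t)-X(t)|^4\lesssim\lambda^{-2}. \tag{A4}
$$

**Proof of Lemma A4.** We have $\|X'\|\lesssim\|X\|+\|X^{(s)}\|$ and

$$
\|X\|_\infty^k\le\int|X|^k+k\int|X|^{k-1}|X'|.
$$

By the Cauchy–Schwarz inequality and Assumption 4, every moment of $M$ is bounded.

Put $\bar D(t)=\{\mathrm ED(t)^2\}^{1/2}$. The Hardy–Littlewood maximal operator is bounded on $L^2$, so $\|\bar D\|\lesssim1$. Also $D(t)\le1+\sqrt{2T}\|X^{(s)}\|$, so $1\le\bar D(t)\lesssim T^{1/2}$.

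Let $\theta_a=2a/(2s+a)<2$ and $0<\theta<\theta_a$, so that $s\theta/a+\theta/2<1$. Since $Z^s=T^{-s}\kappa^sM^{2s}D$, Hölder's inequality gives

$$
\mathrm E\{M^4Z(t)^{s\theta}\}\lesssim T^{-s\theta}\bar D(t)^\theta. \tag{A5}
$$

Next, $\chi\le\mathbf 1\{M>B/2\}+(B^2Z)^{s\theta}$. Using a high moment of $M$ for the first term, we obtain

$$
\mathrm E\{B^4M^4\chi(t)\}\lesssim T^{-s}+B^{4s+4}T^{-s\theta}\bar D(t)^\theta. \tag{A6}
$$

If $(8s+10)\epsilon\le\theta$, then $\bar D\lesssim T^{1/2}$ and $s\ge1$ show that the right side is $O(B^{-1})$. As $B^{-1}\le\lambda^{-2}$, this and Lemma A3 prove (A4). Both choices of $\theta$ below satisfy this condition.

Suppose $a>2s$. Take $\theta=1+(8s+10)\epsilon$, which is less than $\theta_a$ by the condition on $\epsilon$. Since $\bar D^\theta\lesssim T^{(\theta-1)/2}\bar D$, the $L^2$ norm of the right side of (A6) is at most a constant times

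$$
T^{-s}+B^{4s+4}\,T^{-s-(\theta-1)(s-1/2)}\lesssim T^{-s}.
$$

Moreover, (A5) with $\theta=1$ gives $\|\mathrm E(M\omega)\|\lesssim(\lambda/T)^s$. This proves the first claim.

Suppose $a\le2s$ and $\lambda=1$. Choose $\theta<\theta_a\le1$ and $\epsilon>0$ such that

$$
(8s+10)\epsilon\le\theta,\qquad 2s(\theta_a-\theta)+(8s+8)\epsilon\le\eta .
$$

Then $\omega\le Z^{s\theta}+T^{-s}$ and $\bar D^\theta\le\bar D$. By (A5) and (A6), $\|e\|\lesssim B^{4s+4}T^{-s\theta}$, which proves the second claim. □

### Appendix A.2. Proofs

**Proof of Theorems 1 and 2.** The differences $X^*_{i1}(t)-X_i(t)$ are independent over $i$. Their means are $O(e(t))$ by (A3), and their second moments are $O(1/\lambda)$ by (A4). Therefore

$$
\mathrm E\|\hat\mu-\bar X\|^2\lesssim(N\lambda)^{-1}+\|e\|^2.
$$

Since $\mathrm E\|\bar X-\mu\|^2\lesssim1/N$, Lemma A4 gives all the claims about $\hat\mu$.

For the covariance, take one individual and let $\beta_r(t)=\mathrm E_XX_r^*(t)-X(t)$ for $r=1,2$. The two surrogates use disjoint responses, so

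$$
\mathrm E\{X_1^*(t)X_2^*(u)\}=\mathrm E\big[\{X(t)+\beta_1(t)\}\{X(u)+\beta_2(u)\}\big].
$$

By (A3) and $\omega\le2$,

$$
M|\beta_r(t)|\lesssim M\omega(t)+BM^2\chi(t),\qquad |\beta_1(t)\beta_2(u)|\lesssim\omega(t)+B^2M^2\{\chi(t)+\chi(u)\}.
$$

Thus the first term of $\hat C(t,u)$ estimates $\mathrm E\{X(t)X(u)\}$ with bias $O(e(t)+e(u))$. Its variance is $O(1/N)$, because the surrogates have bounded fourth moments.

The same moment bound gives $\mathrm E|\hat\mu_r(t)-\mathrm E\hat\mu_r(t)|^4\lesssim N^{-2}$. Hence $\hat\mu_1(t)\hat\mu_2(u)$ differs from $\mathrm E\hat\mu_1(t)\,\mathrm E\hat\mu_2(u)$ by a variable with second moment $O(1/N)$. The latter product has bounded factors, so it differs from $\mu(t)\mu(u)$ by $O(e(t)+e(u))$.

Integrating gives $\mathrm E\|\hat C-C\|^2\lesssim N^{-1}+\|e\|^2$, and Lemma A4 completes the proof. □

**Proof of Theorem 3.** We use Le Cam's two-point bound [20]. If two laws of the data are within total variation distance $1/2$, then the maximum squared risk of any estimator is at least a constant times the squared distance between the two targets.

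Fix a smooth function $\psi:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$.

*Part (i).* Let $X\equiv c\zeta$, where $\zeta$ is Bernoulli and $c>0$ is small. Compare the success probabilities $1/4$ and $1/4+1/(8\sqrt N)$. The Kullback–Leibler divergence between the latent samples is at most $1/12$, so the laws of the data are within total variation distance $1/2$. The means and the covariances both differ by order $N^{-1/2}$.

Next let $\zeta$ have success probability $1/4$, and compare $c\zeta$ with $c\zeta(1+f)$, where

$$
f(t)=T^{-s}\sum_{j=1}^{T-1}\psi(c_0T(t-t_j)).
$$

The function $f$ vanishes on the design, so the data have the same law in both cases. Since $f\ge0$ and $\|f\|\asymp T^{-s}$, the means and the covariances differ by at least a constant times $T^{-s}$. As $\|f^{(s)}\|\lesssim1$, all these laws lie in $\mathcal P(s,a,A)$ for small $c$.

*Part (ii): construction.* Put $\eta'=\eta/(3a)$ and fix an integer $q>(b+1)/\eta'$. Let

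$$
J=\lceil T^{a/(2s+a)}\rceil,\qquad K=T^{1+\eta'}/J,\qquad \delta=K^{-a}/\log T .
$$

Let $\nu_0$ and $\nu_1$ be the probability measures that put mass $2^{1-q}\binom qk$ at $k/q$, for even and odd $k\in\{0,\dots,q\}$ respectively. The integral formula for finite differences gives, for smooth scalar or Banach-valued $F$,

$$
\int F\,d(\nu_0-\nu_1)=(-1)^q\,2^{1-q}q^{-q}\int_{[0,1]^q}F^{(q)}\Big(\frac{z_1+\dots+z_q}q\Big)\,dz. \tag{A7}
$$

For $r\in\{0,1\}$, define a law of $X$ as follows. With probability $1-\delta$, set $X\equiv0$. Otherwise draw $\xi_1,\dots,\xi_J$ independently from $\nu_r$ and set

$$
X(t)=g\Big(\frac{1+\sum_{k=1}^J\xi_k\,\psi(Jt-k+1)}K\Big). \tag{A8}
$$

The argument of $g$ lies in $[1/K,2/K]$. By Assumption 2 and the chain rule, these curves satisfy

$$
\|X^{(s)}\|_\infty\lesssim J^s,\qquad \|X\|_\infty\lesssim\log K,\qquad \kappa(m(X(t)))\lesssim K.
$$

The quantities $\delta J^{2s}$, $\delta\exp\{O(\sqrt{\log K})\}$ and $\delta K^a$ all tend to zero. Hence both laws belong to $\mathcal P(s,a,A)$ for large $T$.

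*Distance between the data laws.* Each of the $J$ cells of length $1/J$ contains $n\lesssim T/J$ locations. The Bernoulli and Poisson mass functions $f_p$ satisfy $\|\partial_p^kf_p\|_{\ell^1}\le2^k$. In the Poisson case this follows from $\partial_pf_p(y)=f_p(y-1)-f_p(y)$.

Let $F(\xi)$ be the joint mass function of the responses in one cell under (A8), as a function of that cell's coefficient. Leibniz' rule gives

$$
\|F^{(q)}(\xi)\|_{\ell^1}\le(2n/K)^q\lesssim T^{-q\eta'} .
$$

By (A7), the two mixtures for this cell are within total variation distance $O(T^{-q\eta'})$. The cells are independent under (A8), and the individuals are independent. The two laws of the full data are therefore within distance

$$
O(NJT^{-q\eta'})=O(T^{b+1-q\eta'})=o(1).
$$

*Distance between the targets.* Let $\bar g_r=\int g((1+\xi)/K)\,d\nu_r(\xi)$. As $p\to0$, the quantity $p^q|g^{(q)}(p)|$ tends to $(q-1)!$ for the log and logit links. For the probit link it has order $\{\log(1/p)\}^{-1/2}$, by (5) and Mills' ratio. In each case $g^{(q)}$ has constant sign near zero, so (A7) gives

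$$
|\bar g_0-\bar g_1|\gtrsim(\log K)^{-1/2}.
$$

Moreover, $\bar g_0+\bar g_1\to-\infty$.

On the middle half of each cell, the mean function equals $\delta\bar g_r$. If $t$ and $u$ lie in the middle halves of different cells, the covariance equals $\delta(1-\delta)\bar g_r^2$. These sets of points and of pairs have measure bounded away from zero. For both targets, the squared distance is thus at least a constant times

$$
\frac{\delta^2}{\log K}\gtrsim \frac{T^{-\frac{4sa}{2s+a}-2a\eta'}}{\log^3T}\gtrsim T^{-\frac{4sa}{2s+a}-\eta}.
$$

Le Cam's bound completes the proof. □

**Proof of Theorem 4.** By Markov's inequality, it suffices to argue uniformly over curves with $M+\|X^{(s)}\|\le H$, for each fixed $H$. Constants in this proof may depend on $H$. For such curves, $p(\cdot)$ stays in a compact subset of $I$. The derivatives of $X$ of order less than $s$ are bounded, so $\|p^{(s)}\|\lesssim1$.

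Let $n=\lceil T^{2s/(2s+1)}\rceil$ and $h=n/T$. Lemma A1 and Taylor's formula give

$$
|\mathrm E_X\hat p(t)-p(t)|^2\lesssim h^{2s-1}\int_{|u-t|\le ch}|p^{(s)}(u)|^2du,\qquad \operatorname{var}\{\hat p(t)\mid X\}\lesssim\frac1n,
$$

for a constant $c$. Hence both $\|\hat p-p(\cdot)\|^2$ and $T^{-1}\sum_j\{\hat p(t_j)-p(t_j)\}^2$ are $O_P(h^{2s}+1/n)=O_P(1/n)$.

The bias also tends to zero uniformly in $t$. There are at most $T$ distinct sets of nearest locations. Apply Lemma A1(ii), with large $q$, to the $s$ coefficients of each fit. A union bound gives $\sup_t|\hat p(t)-p(t)|=o_P(1)$. Since $g$ is locally Lipschitz, the trajectory bound follows.

For the dispersion, put $\bar v=T^{-1}\sum_jv(p(t_j))\asymp1$. Chebyshev's inequality gives

$$
T^{-1}\sum_j\{Y_j-p(t_j)\}^2=\sigma^2\bar v+O_P(T^{-1/2}).
$$

By the Cauchy–Schwarz inequality, replacing $p(t_j)$ by $\hat p(t_j)$ changes this average, and also $\bar v$, by $O_P(n^{-1/2})$. Thus $(\hat\sigma^2-\sigma^2)^2=O_P(1/n)$. □

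**Proof of Corollary 1.** Under the identity, log and logit links, the class is contained in some $\mathcal P(s,a,A')$ for every $a$. Under the probit link, this holds for every $a<\tau^{-2}$. Theorem 1 gives the upper bounds. The laws used for Theorem 3(i) belong to the class when $c$ is small, which gives the matching lower bounds.

Now take the probit link with $\tau^2>1/(2s)$, and put $a=\tau^{-2}<2s$. We have $e^{ax^2/2}\lesssim\kappa(m(x))^a$ and $\delta K^a\to0$. The laws used for Theorem 3(ii) therefore belong to the class for large $T$. Apply that bound with $b=2s$ and $0<\eta<2s-4sa/(2s+a)$. □

**Proof of Corollary 2.** Theorem 1 estimates the mean $\mu^W$ and the covariance $C^W$ of $X^W$ at the required rate. Inequality (A3) holds conditionally on $(X,W)$. Since $W$ is bounded, the surrogate $X^*$ of $X^W$ satisfies

$$
\big|\mathrm E\big[W(t)\{X^*(t)-X^W(t)\}\big]\big|\lesssim e(t).
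$$

By independence of $X$ and $W$,

$$
\gamma=\Big[\int\operatorname{cov}\{W(t)\}\,dt\Big]^{-1}\int\operatorname{cov}\{W(t),X^W(t)\}\,dt .
$$

Replace these moments by sample moments, with the surrogates in place of $X^W$. By Lemma A4, the resulting estimate of $\gamma$ has error $O_P(N^{-1/2}+T^{-s})$. Substituting the estimates in

$$
\mu=\mu^W-(\mathrm EW)^\top\gamma,\qquad C(t,u)=C^W(t,u)-\gamma^\top\operatorname{cov}\{W(t),W(u)\}\gamma
$$

gives the remaining claims. □
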